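# Weakly Coupled Graph Convolutional Networks Have an Informative Chaotic Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide graph convolutional network (GCN) with large weight variance does not oversmooth, and simulations suggest that its infinite-depth state reflects the communities of the graph. We prove this for a plain untrained GCN with a tanh-like activation, positive bias variance and weak random-walk coupling, on the two-community block model with large constant average degree.

Just past the onset of chaos, the features remain almost collapsed. At a second, larger weight variance an explicit window opens, in which every equilibrium reachable from a positive definite input kernel puts a constant share of its variance on the labels. For each fixed signal strength above the Kesten–Stigum threshold, this window exists once the degree is large enough. It survives adversarial changes to a small constant fraction of the edges.

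We do not prove that the kernel converges. Near the start of the window we show, without assuming convergence, that all sufficiently deep layers are informative if the input carries a weak label signal or if nodes of atypical degree are pruned. On a pruned graph with $N$ nodes, width $O(\log\log N)$, depth $O(\log N)$ and a slightly noisy constant input suffice. Far beyond the window there is again an attracting equilibrium whose label share vanishes.

## 1 Introduction

Repeated graph convolution tends to make the features of all nodes equal, a phenomenon called oversmoothing [1, 2]. Epping, René, Helias and Schaub [3] showed that wide GCNs can escape it. When the weight variance is large, the collapsed state is linearly unstable and the network enters a chaotic phase. They also observed that the equilibrium in this phase separates the communities of small block models, and they used it to classify nodes at depths above one thousand.

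This observation is what makes the chaotic phase useful, since features can stay distinct without meaning anything. A stability analysis cannot explain it on large sparse graphs. There the first modes to become unstable belong to small defects, such as dangling paths, and are almost unrelated to the communities. By the time the community mode becomes unstable, many other modes have left the linear regime.

In this work we analyze the nonlinear dynamics. The activation amplifies small feature distances more than large ones, which produces a loss proportional to the fourth moment of the centered features. This loss is severe for a mode concentrated on a few nodes and mild for a mode spread over the graph. Defects therefore saturate while holding little total variance, and the community mode outgrows them. No normalization, centering or training is involved.

Consider a block model with average degree $d$ and signal strength $\lambda$, where $\lambda=1$ is the Kesten–Stigum threshold. Let $g$ be the coupling between neighbors. Write the squared gain $\chi$ of one nonlinear layer as $\chi^{-1/2}=1-g+gz/\sqrt d$, so that more chaos means smaller $z$. For positive bias variance, fixed $\lambda>1$, small $g$ and large constant $d$, we establish three regimes.

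| Regime | Applies to | Feature variance | Share on the labels |
|---|---|---|---|
| $\chi\ge1$, $z$ bounded away from $\lambda+1/\lambda$ from above | every input, at large depth | $O(gd^{-5/2})$ | – |
| $2<z<\lambda+1/\lambda$ | every accessible equilibrium (Section 3.2) | $\Theta(gd^{-1/2})$ | above an explicit constant |
| $\chi>1$ fixed, $g$ small in terms of $\chi$ | one attracting equilibrium | $\Theta(1)$ | tends to $0$ |

The middle window closes exactly at $\lambda=1$, below which no method can detect the communities from the graph. We derive it from a deterministic theorem for graphs whose spectral gap may fail on a small set of nodes. The same estimates control networks of finite width.

## 2 Related Work

The order-to-chaos transition of wide networks was developed in [4, 5] and carried over to GCNs in [3]. Linear analysis around the collapsed state is a form of the master stability method [6], recently applied to graph networks in [7]. The closest predecessor of [3] on community detection is Kawamoto, Tsubaki and Obuchi [8]. They estimate the detectability limit of an untrained tanh network by a non-rigorous mean-field closure. At the degrees they study, it falls short of the information-theoretic limit.

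Rigorous results on deep propagation in block models cover linear or corrected convolutions at growing degree [9, 10, 11], attention kernels on a population model [12], and a classifier derived from the likelihood [13]. Communities can also be read off from linear averaging dynamics [14]. To our knowledge, no recovery guarantee was known for the chaotic equilibrium of a plain GCN.

Dedicated algorithms reach the Kesten–Stigum threshold at every degree [15], also under corruption [16, 17], and we do not improve on them. Our guarantee has the same form as that of Montanari and Sen for semidefinite programming [18]. The idea that a nodewise penalty can suppress localized eigenvectors appears there and in [19]. Our spectral estimates use [15] through the Bethe Hessian [20].

## 3 Background

### 3.1 Network architecture

We use the architecture of [3],
$$X^{(l)}=\phi\big(AX^{(l-1)}W^{(l)\top}+1b^{(l)\top}\big),$$
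with independent $W^{(l)}_{ij}\sim\mathcal N(0,\sigma_w^2/n_{l-1})$ and $b_i^{(l)}\sim\mathcal N(0,\sigma_b^2)$. All hidden widths $n_l$ equal $n$.

Throughout, $\sigma_b>0$ and $\phi$ are fixed. The activation is smooth, odd, bounded and concave on $[0,\infty)$. It has $\phi'>0$ and three bounded derivatives. Both tanh and erf qualify.

A *shift operator with coupling* $g\le1/4$ is a stochastic matrix $A$ with $A_{\alpha\alpha}\ge1-g$ that is reversible for a positive probability vector $\pi$. Its spectrum lies in $[1-2g,1]$. With adjacency matrix $\mathcal A$ and degree matrix $D$, our two examples are
$$A=(1-g)I+gP,\qquad P=D^{-1}\mathcal A,\tag{1}$$
$$A=I-\frac{g}{d_{\max}}(D-\mathcal A).\tag{2}$$
In (1), isolated nodes are discarded and $\pi$ is proportional to the degree. Operator (2) is the one used in [3], and its $\pi$ is uniform.

For scalar or vector functions on the nodes, put $\langle f\rangle=\sum_\alpha\pi_\alpha f_\alpha$ and $f^\circ=f-\langle f\rangle$. We write $\|f\|_p=\langle|f|^p\rangle^{1/p}$ and $\|f\|=\|f\|_2$.

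### 3.2 Gaussian process description

Define
$$h^{(l)}_\alpha=\big(\sigma_b,\ \sigma_w(AX^{(l-1)})_\alpha/\sqrt{n_{l-1}}\big).$$
Each neuron of layer $l$ has preactivations $h^{(l)}_\alpha\cdot Z$ for a fresh standard Gaussian vector $Z$. Their covariance $K^{(l)}$ is the Gram matrix of the $h^{(l)}_\alpha$. At infinite width, the recursion $K\mapsto\mathcal T(K)$ of [3] takes the form
$$h\mapsto A\Phi(h),\qquad\Phi(h_\alpha)=\big(\sigma_b,\ \sigma_w\phi(h_\alpha\cdot Z)\big)\in\mathbb R\oplus L^2.\tag{3}$$

Let $q_*$ be the unique fixed point of $F(q)=\sigma_b^2+\sigma_w^2\mathbb E\phi(\sqrt qZ)^2$, and put
$$\chi=\sigma_w^2\,\mathbb E\phi'(\sqrt{q_*}Z)^2.$$
Every $\chi>0$ is attained by some $\sigma_w$. The oversmoothed equilibrium is $q_*11^\top$.

We call an equilibrium of $\mathcal T$ **accessible** if it is either

- the limit of a trajectory started at a positive definite kernel, or
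- a limit of solutions of $K=\mathcal T(K)+tI$ along a sequence $t\downarrow0$.

Every attracting equilibrium is of the first kind. One of the second kind always exists, by Brouwer's theorem and compactness.

For statements about finite depth we use two input features, a constant and a scalar $f_\alpha\in[-1,1]$. They are scaled so that
$$h^{(1)}_\alpha=\Big(\sigma_b,\ \sqrt{q_*-\sigma_b^2},\ \zeta(Af)_\alpha\Big).\tag{4}$$

### 3.3 Feature variance and label share

Let $y=h^\circ$. For a scalar function $v$ with $\|v\|=1$, define
$$V=\|y\|^2,\qquad\mathcal R(v)=\frac{|\langle vy\rangle|^2}{V}\in[0,1].$$
The variance $V$ is half the mean squared distance between nodes, so oversmoothing means $V\to0$. The share $\mathcal R(v)$ is the fraction of this variance explained by $v$. Both depend only on $K$.

## 4 Results

### 4.1 General graphs

**Definition.** Let $a\in[1-2g,1]$, $0<\Gamma\le g$ and $0<\eta\le1$. The operator $A$ has a *relaxed gap* $(a,\Gamma,B,\eta)$ if there are functions $v$ and $w\ge0$ such that:

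- **(G1)** $\langle v\rangle=0$, $\|v\|=1$, $\|v\|_4\le B$ and $\|Av-av\|\le\eta\Gamma$.
- **(G2)** $\|w\|\le\eta\Gamma$, and $\|Af\|^2\le a^2(1-\Gamma)\|f\|^2+\langle wf^2\rangle$ for all $f\perp1,v$.

The potential $w$ allows many localized eigenvectors with eigenvalues above $a$. We measure the weight variance by the number $\varepsilon$ in
$$\chi a^2=1+\varepsilon\Gamma.$$

**Theorem 1 (equilibria).** There are $c,C,g_0>0$, depending only on $\phi,\sigma_b,B$, with the following property. Let $A$ have coupling $g\le g_0$ and a relaxed gap. Let $\chi\in[1,2]$ and $\eta\le c\min\{|\varepsilon|,1-\varepsilon\}$. At infinite width:

(a) If $\varepsilon<0$, every input satisfies $\limsup_lV^{(l)}\le C\|w\|^2/(|\varepsilon|\Gamma)$.

(b) If $0<\varepsilon<1$, every accessible equilibrium satisfies
$$c\varepsilon\Gamma\le V\le C\varepsilon\Gamma,\qquad\mathcal R(v)\ge1-\varepsilon-C\eta.$$

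For small $\varepsilon$ we can follow the trajectory itself.

**Theorem 2 (dynamics).** Fix $\rho\in(0,1]$. There are $c,C,C',g_0,\varepsilon_0>0$, depending only on $\phi,\sigma_b,B,\rho$, with the following property. Let $A$ have coupling $g\le g_0$ and a relaxed gap, with $0<\varepsilon\le\varepsilon_0$ and $\eta\le c\varepsilon$. Call a layer *aligned* if $V\ge c\varepsilon\Gamma$ and $\mathcal R(v)\ge1-C\varepsilon$.

(a) Use input (4) with $|\langle vf\rangle|\ge\rho$ and $\zeta^2=\varepsilon\Gamma$. At infinite width, all layers $l\ge C/(\varepsilon\Gamma)$ are aligned. At width $n$, all such layers up to $L$ are aligned with probability at least $1-CLe^{-cn\varepsilon^2\Gamma^2}$.

(b) Suppose $w=0$ and $K^{(1)}$ is positive definite. At infinite width, all sufficiently deep layers are aligned.

(c) Suppose $w=0$, $\min\pi_\alpha\ge N^{-2}$ and $N\ge1/\varepsilon$. Use input (4) with independent uniform $f_\alpha\in[-1,1]$ and $\zeta=N^{-C'/\Gamma}$. At width $n$, all layers with $C\log N/(\varepsilon\Gamma^2)\le l\le L$ are aligned with probability at least $1-C/N-CLe^{-cn\varepsilon^2\Gamma^2}$.

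The proofs are in Appendices A–C.

### 4.2 The sparse stochastic block model

Draw independent uniform labels $s_\alpha\in\{\pm1\}$. Form a graph $G$ by joining each pair independently with probability $(d+\lambda\sqrt d\,s_\alpha s_\beta)/N$. The parameters $d$ and $\lambda$ stay fixed as $N\to\infty$, and "with high probability" refers to this limit.

A *perturbation* of $G$ is any simple graph $G'$ on the same nodes that differs from $G$ in at most $Nd^{-4}$ edges. It may depend on the labels, and it may be $G$ itself. We use operator (1) on $G'$ and write
$$\chi^{-1/2}=1-g+\frac{gz}{\sqrt d},\qquad z_*=\lambda+\frac1\lambda,\qquad a=1-g+\frac{gz_*}{\sqrt d}.$$
For $2<z<z_*$, let $\mathcal R_*(z)$ be the unique solution in $(0,1-\lambda^{-2})$ of
$$\lambda\mathcal R_*+2\sqrt{1-\mathcal R_*}=z.$$

**Theorem 3 (the informative phase).** Fix $\lambda>1$. There are $c,C,g_0>0$ such that the following statements hold at infinite width for every $g\le g_0$ and $\delta>0$. Each holds for all sufficiently large $d$, with high probability, simultaneously for all perturbations of $G$.

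(a) If $\chi\ge1$ and $z\ge z_*+\delta$, every input satisfies
$$\limsup_lV^{(l)}\le Cg\,d^{-5/2}/\delta.$$

(b) For fixed $z\in(2,z_*)$, every accessible equilibrium satisfies
$$c\,\frac{g(z_*-z)}{\sqrt d}\le V\le C\,\frac{g(z_*-z)}{\sqrt d},\qquad\mathcal R(s)\ge\mathcal R_*(z)-\delta.$$

The transition at $z_*$ is different from the onset of chaos. By Lemma 9 below, the oversmoothed equilibrium is inaccessible as soon as $\chi\lambda_2(A)^2>1$, where $\lambda_2(A)$ is the second eigenvalue. On $G$, and even on its giant component, $\lambda_2(A)\to1$ because there are arbitrarily long dangling paths. So this happens for every fixed $\chi>1$, whereas the window opens near $\chi=(1-g)^{-2}$.

The condition $\lambda>1$ is optimal. For $\lambda\le1$ and distinct nodes, $\mathbb E[s_\alpha s_\beta\mid G]\to0$ in probability [21]. Hence $V\mathcal R(s)\to0$ in probability for every bounded kernel computed from $G$ alone.

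The next theorem does not assume convergence. Define the *core* of $G$ by deleting all nodes of degree above $d+d^{3/4}$, and then repeatedly deleting nodes of degree below $d-d^{3/4}$. With high probability this removes at most $2Nd^{-6}$ nodes.

**Theorem 4 (finite depth and width).** Fix $\lambda>1$, $\rho\in(0,1]$ and $\delta>0$. Take $g$ small enough, then $z<z_*$ close enough to $z_*$, then $d$ large enough. There are $C_0,C_1$ independent of $N$ for which the following holds with high probability. Call a layer *informative* if
$$V\ge1/C_0\quad\text{and}\quad\mathcal R(s)\ge1-\lambda^{-2}-\delta.$$

(a) *Weak features.* Given $G$ and $s$, let the $f_\alpha\in[-1,1]$ be independent with means $\rho s_\alpha$. Use input (4) with $\zeta^2=\chi a^2-1$. On every perturbation of $G$, all layers $l\ge C_0$ are informative at infinite width. For each perturbation, at width $n$, those up to $L$ are informative with probability at least $1-C_0Le^{-n/C_0}$.

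(b) *Arbitrary features.* On the core, at infinite width, all sufficiently deep layers are informative whenever $K^{(1)}$ is positive definite.

(c) *Noise features.* On the core, use input (4) with independent uniform $f_\alpha$ and $\zeta=N^{-C_1}$. At width $n$, all layers with $C_0\log N\le l\le L$ are informative with probability at least $1-C_0/N-C_0Le^{-n/C_0}$.

For the operator of [3] we come within a constant factor of the threshold.

**Proposition 5.** Let $\lambda$ exceed a universal constant, and let $d$ be large in terms of $\lambda$. With high probability, operator (2) on $G$ has a relaxed gap with $v=s^\circ/\|s^\circ\|$ and
$$a=1-\frac{g(d-\lambda\sqrt d)}{d_{\max}},\qquad\Gamma=\frac{g\lambda\sqrt d}{d_{\max}},\qquad B=2,\qquad\eta=\frac7\lambda.$$
In particular, Theorem 1(b) applies with $\varepsilon=1/2$ when $g$ is small and $\lambda\ge\lambda_0(\phi,\sigma_b)$.

Finally, large feature distances do not imply a large label share.

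**Proposition 6.** Fix $\sigma_w$ with $\chi>1$. There are $c,g_1>0$ such that, for $g\le g_1$ and any fixed $d>1$ and $0\le\lambda\le\sqrt d$, operator (1) on $G$ has an attracting equilibrium with $V\ge c$ and $\mathcal R(s)\to0$ in probability.

These four results are proved in Appendices D and E.

### 4.3 Implications for performance

A constant label share gives weak recovery from a single untrained neuron. Let $Y_\alpha=h_\alpha\cdot Z$. Then $\langle sY^\circ\rangle\sim\mathcal N(0,V\mathcal R(s))$ and $\mathbb E\|Y^\circ\|^2=V$. So, with probability at least $1-2p$,
$$|\langle sY^\circ\rangle|/\|Y^\circ\|\ge\omega:=p^{3/2}\sqrt{\mathcal R(s)}.$$
Clipping $Y^\circ/\|Y^\circ\|$ at $\pm2/\omega$ changes this correlation by at most $\omega/2$. Rescaling to $[-1,1]$ and rounding randomly gives signs whose expected $\pi$-weighted overlap with $s$ has absolute value at least $\omega^2/4$.

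A number of labels independent of $N$ also suffices. Sample $k$ labeled nodes from $\pi$, and let $\hat m$ be their average of $s_\alpha y_\alpha$. Then $\mathbb E|\hat m-\langle sy\rangle|^2\le V/k$. With probability at least $1-p$, the score $y_\alpha\cdot\hat m$ has normalized correlation at least $\sqrt{\mathcal R(s)}-2/\sqrt{kp}$ with $s$, whenever this number is positive.

## 5 Discussion

On sparse block models, avoiding oversmoothing and representing the communities are separate transitions. Beyond the second, the saturation of the activation suppresses the localized modes that defeat ordinary spectral clustering. An untrained GCN then detects communities at any fixed $\lambda>1$, provided the degree is large enough. For this purpose the weight variance should be tuned to the leading extended mode, which may lie far below the second eigenvalue of the shift operator.

**Limitations.** We need positive bias variance and weak coupling, so the unbiased experiments of [3] are not covered. The required degree grows as $\lambda\downarrow1$, and the constants are not optimized. On the unpruned graph without informative features, we describe the accessible equilibria but do not prove convergence to them. Proposition 6 concerns the global label share. Its kernel may still carry local information that helps when many nodes are labeled.

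**Outlook.** It remains open where the informative phase ends between $z=2$ and the regime of Proposition 6, and whether Theorem 4(b) holds without pruning.

## Appendix A: Estimates for one layer

In Appendices A–C, the constants $c,C$ depend only on $\phi,\sigma_b,B$, and in Appendix C also on $\rho$. The coupling $g$ is small in terms of them. We have
$$c\sigma_w^2/\sqrt{1+q_*}\le\chi\le C\sigma_w^2,\qquad q_*\le\sigma_b^2+\sigma_w^2\|\phi\|_\infty^2.$$
So $\chi\in[1,2]$ confines $\sigma_w$ to a compact subset of $(0,\infty)$.

A *state* is a family $h$ with first coordinates $\sigma_b$ and $|h_\alpha|^2\le\sigma_b^2+\sigma_w^2\|\phi\|_\infty^2+1$. All layers after the first are states, as is (4) for $\zeta\le1$. Write
$$x=\Phi(h),\qquad u_\alpha=|h_\alpha|^2-q_*,\qquad Q=\|y\|_4^4,\qquad M=|\langle vy\rangle|^2.$$
Note that $M\le V\le\sqrt Q$ and that $\Phi$ is $C$-Lipschitz. Primes refer to $h'=Ax$.

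### A.1 Finite width as a perturbation

For $0\le\nu\le\eta\Gamma$, call a state $h^+$ a *$\nu$-successor* of $h$ if
$$|V^+-V'|\le\nu V,\quad|M^+-M'|\le\nu V,\quad\|u^+-u'\|\le\nu,\quad\|(u^+-u')^\circ\|\le\nu\sqrt V.$$
Infinite width corresponds to $\nu=0$. At width $n$, given $h$, the next layer is a $\nu$-successor with probability at least $1-8e^{-cn\nu^2}$.

To see this, put $Y=\sigma_wA\phi(h\cdot Z)$. The four quantities $V^+$, $M^+$, $u^+$ and $(u^+)^\circ$ are averages of $n$ independent copies of $\|Y^\circ\|^2$, $\langle vY\rangle^2$, $\sigma_b^2+Y^2-q_*$ and $(Y^2)^\circ$. Their expectations are the primed quantities. Moreover,
$$\|Y\|_\infty\le C,\qquad\|(Y^2)^\circ\|\le C\|Y^\circ\|\le C\|y\cdot Z\|.$$
By Jensen's inequality, $\mathbb E\exp(\|y\cdot Z\|^2/4V)\le\sqrt2$.

The claim now follows from Bernstein's inequality in Hilbert space [22]. It states that if $\mathbb Ee^{|\xi|/b}\le2$ and $t\le1$, then the mean of $n$ independent copies of $\xi$ deviates from $\mathbb E\xi$ by more than $tb$ with probability at most $2e^{-cnt^2}$.

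### A.2 Feature lengths

The function $F$ is increasing, and $(F(q)-\sigma_b^2)/q$ is nonincreasing by concavity of $\phi$. Therefore
$$|F(p)-F(q)|\le\frac{F(q)-\sigma_b^2}{q}\,|p-q|\qquad(p,q>0).$$
For $|q-q_*|\le\sqrt g$, the factor is at most a constant $\vartheta<1$.

We have $u'=A(F(q_*+u)-q_*)-b$, where $b_\alpha$ is the variance of $x$ under row $\alpha$ of $A$. Thus
$$0\le b_\alpha\le C\sum_{\beta\ne\alpha}A_{\alpha\beta}\big(|y_\alpha|^2+|y_\beta|^2\big).$$
The off-diagonal part of $A$ has row sums and operator norm at most $g$. Hence $\|b\|\le Cg\sqrt Q$, and
$$\|u^+\|\le\vartheta\|u\|+Cg\sqrt Q+\nu.$$

Call a state *settled* if $\|u\|\le\sqrt g$. Since $Q\le C$ and $\nu\le g$, every trajectory becomes settled and stays so. For a settled state, comparing with $F(q_*+\langle u\rangle)$ also gives
$$\|(u^+)^\circ\|\le\vartheta\|u^\circ\|+Cg\sqrt Q+\nu\sqrt V.$$
Put $r=\max\{\|u^\circ\|,\ \|u\|-\nu/(1-\vartheta)\}$. Then $r\le\|u\|\le r+C\nu$, and
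$$r^+\le\vartheta r+Cg\sqrt Q+\nu\sqrt V.\tag{5}$$

### A.3 The nonlinearity

Let $\bar h=\langle h\rangle$, so that $|\bar h|\ge\sigma_b$. For $\xi\perp\bar h$, define
$$\psi_\xi=\frac{(\xi\cdot Z)\,\phi'(\bar h\cdot Z)}{(\mathbb E\phi'(\bar h\cdot Z)^2)^{1/2}},\qquad\gamma_\alpha=\frac{\sigma_w\mathbb E[\phi'(h_\alpha\cdot Z)\phi'(\bar h\cdot Z)]}{(\mathbb E\phi'(\bar h\cdot Z)^2)^{1/2}}.$$
The map $\xi\mapsto\psi_\xi$ is an isometry, and $|\gamma_\alpha|\le C$. Gaussian integration by parts gives
$$x_\alpha\cdot(0,\psi_\xi)=\gamma_\alpha\,y_\alpha\cdot\xi.\tag{6}$$

Let $t_\alpha$ be the component of $y_\alpha$ orthogonal to $\bar h$. By (6), an orthogonal projection of the family $x$ is isometric to $\gamma t$. The remaining component of $y$ is given by
$$2\,y\cdot\bar h=(u-|y|^2)^\circ.\tag{7}$$

The covariance of $(h_\alpha\cdot Z,\bar h\cdot Z)$ differs entrywise from $q_*$ by $O(|u_\alpha|+|\langle u\rangle|+V+|y_\alpha|^2)$. Gaussian expectations of functions with bounded second derivatives are Lipschitz in the covariance. Hence there is a function $e\ge0$ with
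$$|\gamma_\alpha-\sqrt\chi|\le e_\alpha+C\nu,\qquad\|e\|\le C(r+\sqrt Q).\tag{8}$$

**Lemma 7.** For every state and every $\theta>0$,
$$\|x^\circ\|^2\le\chi V-cQ+Cr^2+C\nu V,\tag{9}$$
$$|\langle vx\rangle|^2\ge\chi M-\theta Q-C_\theta V^2-Cr^2-C\nu V.\tag{10}$$

*Proof.* Let $h_\alpha,h_\beta$ have lengths $\ell,\ell'$ and cosine $\omega$. Let $c_k,c_k'$ be the normalized Hermite coefficients of $\sigma_w\phi(\ell\,\cdot)$ and $\sigma_w\phi(\ell'\,\cdot)$. Mehler's formula gives
$$|x_\alpha-x_\beta|^2=\sum_k(c_k-c_k')^2+2\sum_kc_kc_k'(1-\omega^k).$$
The first sum is at most $C(\ell-\ell')^2$. In the second, use $2c_kc_k'\le c_k^2+c_k'^2$ and
$$1-\omega^k\le k(1-\omega)-(1-\omega)^2\qquad(k\ge2).$$
We have $\sum_kkc_k^2=\ell^2\sigma_w^2\mathbb E\phi'(\ell Z)^2=q_*\chi+O(|u_\alpha|)$. Also $\sum_{k\ge2}c_k^2\ge c$ by compactness, since $\phi$ is not affine.

Put $\Delta=|y_\alpha-y_\beta|^2=(\ell-\ell')^2+2\ell\ell'(1-\omega)$. The lengths are bounded above and below, so
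$$|x_\alpha-x_\beta|^2\le\chi\Delta-c\Delta^2+C(|u_\alpha|+|u_\beta|)\Delta+C(u_\alpha-u_\beta)^2.$$
Average over $\pi\otimes\pi$. The mean of $\Delta^2$ lies in $[Q,16Q]$, and the third term contributes at most $Cr\sqrt Q+C\nu V$. Young's inequality gives (9).

For (10), equations (6) and (8) with Hölder's inequality give
$$|\langle vx\rangle|\ge|\langle v\gamma t\rangle|\ge\sqrt\chi\,|\langle vt\rangle|-C(r+\sqrt Q)Q^{1/4}-C\nu\sqrt V.$$
By (7) and $\langle|v||y|^2\rangle\le B\sqrt V\,Q^{1/4}$,
$$|\langle vt\rangle|^2\ge M-Cr^2-CV\sqrt Q.$$
Since $|\langle vt\rangle|\le\sqrt V$, it follows that
$$|\langle vx\rangle|^2\ge\chi M-C\big(r^2+\nu V+V\sqrt Q+\sqrt V\,Q^{3/4}\big).$$
Young's inequality finishes the proof. ∎

### A.4 The full layer

Put
$$\Lambda=\chi a^2,\qquad E=V+r^2/g,\qquad\mathcal D=Q+r^2/g.$$
For settled states $r^2/g\le1$, so $E^2\le2\mathcal D$.

**Lemma 8.** There is $c_1>0$ such that every $\nu$-successor of a settled state satisfies
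$$E^+\le\Gamma M^++(1-\Gamma)\Lambda E-c_1\mathcal D+C\eta\Gamma E+C\|w\|^2,\tag{11}$$
$$E^+\le\Lambda E-c_1\mathcal D+C\eta\Gamma E+C\|w\|^2.\tag{12}$$
If $g\le c\theta$, then also
$$M^+\ge\Lambda M-\theta\mathcal D-C_\theta E^2-C\eta\Gamma E.\tag{13}$$

*Proof.* Write $x^\circ=vm+f$ with $m=\langle vx\rangle$. Then $f\perp1,v$ and $\|f\|_4\le CQ^{1/4}$. By (G1), $|M^+-a^2|m|^2|\le C\eta\Gamma V$. Together with (10), this proves (13).

Next use $\|A^2v-a^2v\|\le2\eta\Gamma$, and apply (G2) to each coordinate of $f$. This gives
$$V^+\le\Gamma M^++(1-\Gamma)a^2\|x^\circ\|^2+C\eta\Gamma V+C\|w\|\sqrt Q.$$
Insert (9). Half of the term $-cQ$ absorbs the last term at the cost of $C\|w\|^2$. This is the step in which saturation controls the localized modes.

By (5) and convexity,
$$(r^+)^2/g\le\vartheta r^2/g+CgQ+C\eta\Gamma V.$$
Add the two bounds. The coefficient of $Q$ is at most $-c/2+Cg$. That of $r^2/g$ is at most $\vartheta+Cg$, while $(1-\Gamma)\Lambda\ge1-5g$. This proves (11) for small $g$. Finally, $M^+\le E^+$ turns (11) into (12). ∎

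## Appendix B: Equilibria

**Lemma 9.** For a suitable constant $C_*$, define an operator on centered functions by
$$\mathcal L_Kf=(1+C_*V)^{-1/2}A(\gamma f)^\circ.$$
At an accessible equilibrium, its spectral radius is at most one.

*Proof.* We first show that, for centered $f$,
$$ff^\top\preceq K\quad\Longrightarrow\quad(\mathcal L_Kf)(\mathcal L_Kf)^\top\preceq\mathcal T(K).\tag{14}$$
The hypothesis means $f_\alpha=h_\alpha\cdot\xi$ for some $|\xi|\le1$. Centering gives $\xi\perp\bar h$ and $\|f\|^2\le V$. By (6), the vector $(-\langle\gamma f\rangle/\sigma_b,\ \psi_\xi)$ has inner product $(\gamma f)^\circ_\alpha$ with $x_\alpha$. Its squared length is at most $1+C_*V$. Applying $A$ proves (14).

The operator $\mathcal L_K$ is continuous in $K$ and self-adjoint for the inner product $\langle f_1A^{-1}f_2\rangle$.

Suppose $K=\mathcal T(K)+tI$ with $0<t\le1$. Then $K$ is positive definite and $\mathcal T(K)\preceq K$. By (14), the powers of $\mathcal L_K$ are bounded. Letting $t\downarrow0$ handles equilibria of the second kind.

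Now let $K^{(l)}\to K$ from a positive definite start. All $K^{(l)}$ are positive definite, because $A$ is invertible and $\mathbb E[Z\phi(h_\alpha\cdot Z)]$ is a positive multiple of $h_\alpha$. By (14), the sequence $\mathcal L_{K^{(l)}}\cdots\mathcal L_{K^{(l_0)}}f$ is bounded in $l$ for every centered $f$ and every $l_0\ge2$.

Suppose $\mathcal L_K$ has spectral radius $\varrho>1$, and let $\Pi$ project onto its eigenvalues of modulus $\varrho$. In the above inner product, all operators close enough to $\mathcal L_K$ preserve the cone $|f-\Pi f|\le|\Pi f|$. On this cone they multiply $|\Pi f|$ by at least $(1+\varrho)/2$. Taking $l_0$ large contradicts boundedness. ∎

**Proof of Theorem 1.** For (a), inequality (12) gives $E^+\le(1-|\varepsilon|\Gamma/2)E+C\|w\|^2$ once the trajectory is settled. Iterating proves the claim.

For (b), an equilibrium is settled. Evaluating the Rayleigh quotient of $\mathcal L_K$ at $v$, Lemma 9 gives
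$$(1+C_*V)^{-1/2}\langle\gamma v^2\rangle\le\langle vA^{-1}v\rangle\le1/a+C\eta\Gamma.$$
By (8), $\langle\gamma v^2\rangle\ge\sqrt\chi-C\sqrt{\mathcal D}$. Also $V\le\sqrt{\mathcal D}$ and $a\sqrt\chi\ge1+\varepsilon\Gamma/3$. Since $\eta\le c\varepsilon$, we obtain
$$\mathcal D\ge c\varepsilon^2\Gamma^2.\tag{15}$$

Half of $c_1\mathcal D$ therefore absorbs $C\|w\|^2$ in (11). At equilibrium this leaves
$$(1-\varepsilon-C\eta)V+\frac{c_1\mathcal D}{2\Gamma}\le M\le V.$$
This proves the bound on $\mathcal R(v)$ and shows that $\mathcal D\le C\varepsilon\Gamma V$. The lower bound on $V$ follows from (15), and the upper bound from $V^2\le\mathcal D$. ∎

These equilibria have two further properties that we need later:
$$Q\le CV^2,\qquad\|Ay\|^2\ge V/\chi.\tag{16}$$
The first follows from the bounds just proved. For the second, (5) gives $r\le Cg\sqrt Q$, so (9) gives $\|x^\circ\|^2\le\chi V$. The family $y'=Ax^\circ$ has the same Gram matrix as $y$. Hence $V=\langle x^\circ\cdot Ay'\rangle\le\sqrt{\chi V}\,\|Ay\|$.

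## Appendix C: Dynamics

We prove Theorem 2. Enlarging $\eta$ if necessary, assume $\eta=c\varepsilon$. Take $\nu=0$ at infinite width. At finite width take $\nu=\eta\Gamma$, and work on the event that every step up to $L$ produces a $\nu$-successor.

### C.1 A trapping region

For settled states, (12) gives
$$E^+\le(1+2\varepsilon\Gamma)E-c_1E^2/2+\varepsilon^2\Gamma^2.$$
Take $C_2\ge2$ large. The right side is at most $E-c_1E^2/4$ when $E\ge C_2\varepsilon\Gamma$, and it is increasing below that value. So every trajectory enters the region $E\le C_2\varepsilon\Gamma$ and stays there. We work in this region from now on.

Set $\kappa=\rho^2/8$, $\theta=\kappa c_1/2$, $U=E-M$ and $J=M-\kappa U$. Subtracting $M^+$ from (11) and using (13) gives
$$U^+\le(1-\Gamma)\Lambda U-c_1\mathcal D/2+C\big(E^2+\eta\Gamma E+\|w\|^2\big).\tag{17}$$
In particular,
$$U^+\le(1-\Gamma/2)U+C\varepsilon\Gamma E+C\|w\|^2.\tag{18}$$

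When we combine (13) and (17), the terms in $\mathcal D$ cancel:
$$J^+\ge\Lambda J+\kappa\Gamma U-C\big(E^2+\eta\Gamma E+\|w\|^2\big).$$
If $J\ge0$, then $E\le J+2U$ and $E^2\le2J^2+8C_2\varepsilon\Gamma U$. For small $\varepsilon$, the term $\kappa\Gamma U$ absorbs all errors containing $U$. Hence
$$J^+\ge(1+\varepsilon\Gamma/2)J-C_3J^2-C_3\|w\|^2.$$

The right side is increasing for $0\le J\le C_2\varepsilon\Gamma$. Put $j_*=\varepsilon\Gamma/(8C_3)$ and $j_0=8C_3\|w\|^2/(\varepsilon\Gamma)$. For small $\eta/\varepsilon$, we have $j_0\le\min\{j_*,\rho^2\varepsilon\Gamma/4\}$. Then
$$J\ge j_0\quad\Longrightarrow\quad J^+\ge(1+\varepsilon\Gamma/4)\min\{J,j_*\}.\tag{19}$$

Suppose $J\ge j_0$ and $J>0$ at some layer. After a further
$$\frac{C}{\varepsilon\Gamma}\big(1+\log_+(j_*/J)\big)\tag{20}$$
layers, (19) gives $M\ge j_*$, and (18) gives $V-M\le U\le C\varepsilon^2\Gamma$. Both bounds persist, so all later layers are aligned.

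### C.2 Entering the region

**Part (a).** The input has $V\le\zeta^2$ and $\|u\|\le\zeta^2\le g$. So it is settled and $E\le2\zeta^2$. Moreover, $M\ge\zeta^2(a\rho-\eta\Gamma)^2\ge\zeta^2\rho^2/2$. Thus $J\ge\rho^2\varepsilon\Gamma/4$, and (20) applies.

**Part (b).** Here $j_0=0$, so one late layer with $J>0$ suffices. If there is none, then eventually $E\le2U$, and (18) forces $E\to0$. At infinite width $r=\|u\|$, so $K^{(l)}\to q_*11^\top$. This would be an accessible equilibrium with $V=0$, contradicting Theorem 1(b).

**Part (c).** By (G1) and (G2), $A$ has a centered unit eigenvector $v_*$ with $\|v-v_*\|\le C\eta$ and eigenvalue $a_*=a+O(\eta\Gamma)$. All other eigenvalues on centered functions are at most $a_*(1-\Gamma/3)$.

Some node has $\pi_\alpha|v_{*\alpha}|\ge N^{-2}$. Conditioning on the other coordinates of $f$ shows that $|\langle v_*f\rangle|\ge N^{-3}$ with probability at least $1-1/N$. In that case $V^{(1)}\ge\zeta^2N^{-6}/2$. Also, for $k=\lceil30\log N/\Gamma\rceil$, the function $(A^kf)^\circ$ has squared cosine at least $0.99$ with $v$.

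A finite layer applies $\widehat\Phi(h_\alpha)=(\sigma_b,\sigma_w\phi(\mathbf Zh_\alpha)/\sqrt n)$, where $\mathbf Z$ is a standard Gaussian matrix. Its first-order Taylor remainder about $\bar h$ has conditional mean square at most $C|y_\alpha|^4$. Outside an event of probability $C/N+Cke^{-cn}$, the first $k$ layers therefore have $\|\mathbf Z\|_{\rm op}\le4\sqrt n$ and all remainders at most $Nk|y_\alpha|^2$.

The linear part acts identically on all nodes. Induction thus gives, for some vector $\xi$,
$$\max_{l\le k}\|y^{(l)}\|_\infty\le C^k\zeta,\qquad\big\|y^{(k)}-\zeta(A^kf)^\circ\,\xi\big\|\le NC^k\zeta^2.\tag{21}$$

Choose $C'$ so large that $C^k\zeta\le\nu$ and $r^{(1)}\le\zeta^2\le\nu\sqrt{V^{(1)}}$. Then $\sqrt Q\le\nu\sqrt V$ in these layers. We claim that they also satisfy $r\le C_4\nu\sqrt V$, where $C_4=4/(1-\vartheta)$.

If the claim holds at one layer, (6)–(8) give $\|x^\circ\|\ge\|(\gamma t)^\circ\|\ge(1-C\nu)\sqrt V$. Hence $\sqrt{V^+}\ge(1-Cg)\sqrt V$. Inequality (5) gives $r^+\le(C_4-2)\nu\sqrt V$, which proves the claim at the next layer.

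In particular, $V^{(k)}\ge2^{-k}\zeta^2N^{-6}$. For large $C'$, the error in (21) is negligible compared with $\sqrt{V^{(k)}}$. At layer $k$ we then have $M\ge0.9V$ and $r^2/g\le0.1V$, so $J\ge0.7V\ge N^{-C/\Gamma}$. The input was settled with $E\le C_2\varepsilon\Gamma$, so (20) applies. ∎

## Appendix D: The relaxed gap of the block model

Fix a radius $\ell$. In this appendix, $o(1)$ denotes a bound that holds with high probability, uniformly over perturbations $G'$, and that becomes arbitrarily small when we choose first $\ell$, then $d$, then $N$ large.

### D.1 Exceptional nodes

Call a node *typical* if its degree $d_\alpha$ in $G$ is within $d^{3/4}$ of $d$ and its ball of radius $\ell+1$ is a tree with at most $b$ nodes. The empirical distribution of labeled balls converges to that of the two-type Poisson branching process, and the average degree converges to $d$ (see [15]). For large $d$ and $b=b(d,\ell)$, the other nodes therefore have number and total degree at most $Nd^{-4}$.

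Call a node *good* if it is typical and meets no changed edge. Let $S$ consist of the remaining nodes of $G'$, and let $S^+$ be $S$ together with its neighbors. Good nodes have degree at most $2d$. So $S$ has total degree $O(Nd^{-3})$, and
$$\pi(S^+)=O(d^{-3}).\tag{22}$$
On good nodes, $N\pi_\alpha=1+O(d^{-1/4})$. Put $P_0=1_{S^c}P1_{S^c}$.

### D.2 At most two outliers

Theorem 4 of [15] states that the non-backtracking matrix of $G$ has two eigenvalues converging in probability to $d$ and $\lambda\sqrt d$, while all others have modulus at most $\sqrt d+o(1)$. By the Ihara–Bass formula, its eigenvalues other than $\pm1$ are the zeros of $\det H(t)$, with multiplicity, where
$$H(t)=(t^2-1)I-t\mathcal A+D.$$

For large $|t|$, the matrix $H(t)$ is positive definite. The order of a zero of its determinant is at least the dimension of its kernel. So, at $t=\sqrt d+1$, the matrix $H(t)$ has at most two negative eigenvalues and $H(-t)$ has none. Restricting these quadratic forms to good nodes gives:

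(S) All eigenvalues of $\sqrt dP_0$ are at least $-2-o(1)$, and all but at most two are at most $2+o(1)$.

### D.3 The community mode

On good nodes define, using distances in $G$,
$$m_k(\alpha)=d^{-k/2}\sum_{\operatorname{dist}(\alpha,\beta)=k}s_\beta,\qquad p_k=m_k-\lambda m_{k-1},\qquad m_{-1}=0.$$
Set these functions to zero on $S$.

In the branching process, condition on the generations up to $k-1$, and let the last have $N_{k-1}$ members. Then $d^{k/2}p_k$ is a centered difference of two independent Poisson variables whose means sum to $dN_{k-1}$. Since $\mathbb EN_j=d^j$ and $\mathbb EN_j^2\le2d^{2j}$, the $p_k$ are centered and orthonormal, with fourth moments at most $7$.

On typical nodes the $p_k$ are bounded local functions. Local convergence and Hölder's inequality therefore give, for $j,k\le\ell+1$,
$$\langle p_k\rangle=o(1),\qquad\langle p_jp_k\rangle=\delta_{jk}+o(1),\qquad\|p_k\|_4\le2,\qquad\|p_0-s\|=o(1).$$

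Outside $S^+$, counting paths in a tree gives, for $k\le\ell$,
$$\sqrt d\,Pm_k=\frac d{d_\alpha}m_{k+1}+\frac{d_\alpha-1_{k\ge2}}{d_\alpha}m_{k-1}.$$
On $S^+$, we use that $P$ contracts $L^4$. With (22) this gives $\|1_{S^+}\sqrt dPp_k\|=O(d^{-1/4})$. Thus, up to $o(1)$ in norm,
$$\sqrt dPp_0=\lambda p_0+p_1,\qquad\sqrt dPp_k=p_{k-1}+p_{k+1}\quad(1\le k\le\ell).\tag{23}$$
The same argument gives (23) for $P_0$.

For fixed $\tau\in(1,\lambda]$, put
$$v_\tau=\sum_{k=0}^{\ell}\tau^{-k}p_k,\qquad H_\tau f=\sqrt dP_0f-(\lambda-\tau)\langle p_0f\rangle p_0.$$
By (22) and (23), $H_\tau1=\sqrt d\,1+o(1)$ and $H_\tau v_\tau=(\tau+1/\tau)v_\tau+o(1)$. Up to $o(1)$ in operator norm, $H_\tau$ is therefore block diagonal with respect to $1$, $v_\tau^\circ$ and their orthogonal complement.

Since $H_\tau\preceq\sqrt dP_0$, these two directions exhaust the outliers allowed by (S). So $H_\tau\preceq2+o(1)$ on the complement. Taking $\tau=\lambda$ and $v=v_\lambda^\circ/\|v_\lambda^\circ\|$ gives
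$$\sqrt d\langle fP_0f\rangle\le(2+o(1))\|f\|^2\qquad(f\perp1,v).\tag{24}$$
With the lower bound in (S), it also gives $\|P_0f\|=O(d^{-1/2})\|f\|$ for centered $f$. For general $\tau$ and every $f$,
$$\sqrt d\langle fP_0f\rangle\le\sqrt d\langle f\rangle^2+\big(\tau+\tau^{-1}+o(1)\big)\|f\|^2+(\lambda-\tau)\langle sf\rangle^2.\tag{25}$$
Finally, (23) and the moment bounds show that
$$\|v\|_4\le\frac5{1-1/\lambda},\qquad\langle sv\rangle^2=1-\lambda^{-2}+o(1),\qquad\|\sqrt dPv-z_*v\|=o(1).\tag{26}$$

### D.4 Proof of Theorem 3

The operator $P-P_0$ is supported on $S^+\times S^+$ and has norm at most $2$. Put
$$w=8g1_{S^+},\qquad\Gamma_0=\frac{2g}{(1-g)\sqrt d}.$$
Expanding $\|(1-g)f+gPf\|^2$ gives, for centered $f$,
$$\|Af\|^2\le(1-g)^2\Big[\|f\|^2+\Gamma_0\big(\sqrt d\langle fP_0f\rangle+o(1)\|f\|^2\big)\Big]+\langle wf^2\rangle.\tag{27}$$

Fix $z_0\in(2,z_*)$ and set $\Gamma=\Gamma_0(z_*-z_0)$. Then $a^2(1-\Gamma)=(1-g)^2[1+\Gamma_0(z_0+o(1))]$ and $\|w\|=O(gd^{-3/2})$. By (24), (26) and (27), $A$ has a relaxed gap with $\eta=o(1)$ and with $B$ depending only on $\lambda$.

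In case (a), $\varepsilon<0$ and $|\varepsilon|\Gamma\ge g\delta/\sqrt d$. The claim follows from Theorem 1(a).

In case (b), choose $z_0<z$. Then
$$\varepsilon=\frac{z_*-z}{z_*-z_0}+o(1)$$
stays inside $(0,1)$, and Theorem 1(b) gives the bounds on $V$.

Apply (25) and (27) to each coordinate of $y$. By (16), $\langle w|y|^2\rangle\le C\|w\|V=o(1)\Gamma_0V$, and
$$\|Ay\|^2\ge V/\chi\ge(1-g)^2(1+\Gamma_0z)V.$$
Consequently,
$$z\le\tau+\tau^{-1}+(\lambda-\tau)\mathcal R(s)+o(1).$$
Choose $\tau=(1-\mathcal R_*)^{-1/2}\in(1,\lambda)$. For this choice $z=\tau+\tau^{-1}+(\lambda-\tau)\mathcal R_*$, so $\mathcal R(s)\ge\mathcal R_*-o(1)$. ∎

### D.5 Proof of Theorem 4

Take $z_0=(2+z_*)/2$, and take $z$ close to $z_*$ so that $\varepsilon$ is small. Aligned layers are then informative, by (26) and the inequality
$$\sqrt{\mathcal R(s)}\ge|\langle sv\rangle|\sqrt{\mathcal R(v)}-\sqrt{1-\mathcal R(v)}.$$

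In (a), conditional independence shows that the average of $p_k(f-\rho s)$ over typical nodes tends to zero. Passing to good nodes and to the weights $\pi$ changes it by $o(1)$. Hence $\langle vf\rangle=\rho\langle vs\rangle+o(1)$, and Theorem 2(a) applies with $\rho\sqrt{1-\lambda^{-2}}/2$ in place of $\rho$.

For (b) and (c), we first check that the core is a perturbation. Let $k=\lfloor Nd^{-6}\rfloor$. The nodes with $|d_\alpha-d|>d^{3/4}/2$ have number and total degree at most $k$. Any other deleted node has at least four previously deleted neighbors. If $k$ such nodes were deleted, some set of $2k$ nodes would span at least $4k$ edges. This has probability at most
$$\binom N{2k}\binom{2k^2}{4k}\Big(\frac{2d}N\Big)^{4k}\le\Big(\frac{e^3d^2k}{2N}\Big)^{2k}\to0.$$
So at most $2k$ nodes and $(2d+1)k\le Nd^{-4}$ edges are removed.

The core is an induced subgraph, and its nodes have degree within $d^{3/4}$ of $d$ in both graphs. Thus (S) holds for $P$ itself. Repeating D.3 and D.4 with $P$ in place of $P_0$ gives a relaxed gap with $w=0$. Parts (b) and (c) of Theorem 2 now apply. ∎

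### D.6 Proof of Proposition 5

Averages are now uniform. Put $\tilde g=g/d_{\max}$ and $\Delta=D-\mathcal A$. Note that $\tilde g\to0$ in probability.

The number of neighbors with the opposite label is asymptotically Poisson with mean $(d-\lambda\sqrt d)/2$. Hence
$$\|\Delta s-(d-\lambda\sqrt d)s\|^2\to2(d-\lambda\sqrt d)$$
in probability. This proves (G1).

Let $f\perp1,s$ and $\tilde f=f1_{\rm good}$. The degree-weighted averages of $\tilde f$ and $s\tilde f$ are $O(d^{-1/4})\|f\|$. So (25) with $\tau=2$ gives $\langle\tilde f\mathcal A\tilde f\rangle\le C\sqrt d\|f\|^2$ for a universal $C$. Edges meeting $S$ contribute at most $\langle d_\alpha1_{S^+}f^2\rangle$ to $\langle f\mathcal Af\rangle$. Therefore
$$\langle f\Delta f\rangle\ge(d-C\sqrt d)\|f\|^2-\langle w_0f^2\rangle,\qquad w_0=|d_\alpha-d|+d_\alpha1_{S^+},$$
and $\|w_0\|\le3\sqrt d$.

By Cauchy–Schwarz, $\|\Delta f\|^2\le\langle w_1f^2\rangle$, where $w_1=2d_\alpha^2+2\sum_{\beta\sim\alpha}d_\beta$. The norm of $w_1$ is bounded in probability. So $w=2\tilde gw_0+\tilde g^2w_1$ satisfies $\|w\|\le7\tilde g\sqrt d$ with high probability, and
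$$\|Af\|^2\le(1-2\tilde gd+2C\tilde g\sqrt d)\|f\|^2+\langle wf^2\rangle.$$
Since $a^2(1-\Gamma)\ge1-2\tilde gd+\tilde g\lambda\sqrt d$, condition (G2) holds for $\lambda\ge2C$. ∎

## Appendix E: Far beyond the window

We prove Proposition 6. Let $\mathcal T_0$ be the kernel map with $A=I$, so that $\mathcal T(K)=A\mathcal T_0(K)A^\top$.

When the diagonal equals $q_*$, the map $\mathcal T_0$ acts on each off-diagonal entry by the same function. By Mehler's formula, this function is increasing and strictly convex on $[0,q_*]$. It equals $\sigma_b^2$ at zero and fixes $q_*$ with slope $\chi>1$. So it has another fixed point $k_*\in(\sigma_b^2,q_*)$, with slope below one. Put
$$K_0=k_*11^\top+(q_*-k_*)I.$$

Use the entrywise maximum norm, with the diagonal weighted by a large constant $b$. Each entry of $\mathcal T_0(K)$ depends only on a $2\times2$ block of $K$, and $F'(q_*)<1$. Hence $\mathcal T_0$ contracts a small ball of kernels around $K_0$, with radius and ratio independent of $N$.

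The map $Y\mapsto AYA^\top-Y$ has norm at most $4gb$. For small $g$, the map $\mathcal T$ therefore contracts the same ball into itself. Its fixed point $K$ is attracting and has $V\ge c$. The iterates $\mathcal T^l(K_0)$ converge to $K$ entrywise, uniformly over graphs.

For fixed $l$, the entry $\mathcal T^l(K_0)_{\alpha\beta}$ is a bounded function of the unlabeled neighborhoods of $\alpha$ and $\beta$. Two nodes sampled from $\pi$ have asymptotically independent labeled neighborhoods. Each root label is uniform given its unlabeled neighborhood. Letting first $N$ and then $l$ tend to infinity gives
$$\mathbb E\sum_{\alpha,\beta}\pi_\alpha\pi_\beta s_\alpha s_\beta K_{\alpha\beta}\to0.$$
Since $\langle s\rangle\to0$ in probability, it follows that $\mathbb E|\langle sy\rangle|^2\to0$. As $V\ge c$, we conclude that $\mathcal R(s)\to0$ in probability. ∎
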